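\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem*{main}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\app}{\mathbin{+\!\!+}}
\newcommand{\nil}{[\,]}
\newcommand{\map}{\mathsf{map}}
\newcommand{\fold}{\mathsf{fold}}
\newcommand{\List}{\mathsf{list}\,}
\newcommand{\id}{\mathsf{id}}
\newcommand{\swap}{\mathsf{swap}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\norm}{\mathsf{norm}}
\newcommand{\xs}{\mathit{xs}}
\newcommand{\ys}{\mathit{ys}}
\newcommand{\zs}{\mathit{zs}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ne}{\mathrm{Ne}}
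\newcommand{\Nf}{\mathrm{Nf}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\red}{\leadsto}
\newcommand{\reds}{\leadsto^{*}}
\newcommand{\yields}{\mathrel{\triangleright}}
\newcommand{\reify}{{\downarrow}}
\newcommand{\reflect}{{\uparrow}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\letter}[1]{\langle #1\rangle}

\title{Neutral Lists as Letters\\[4pt]
\large A Short Decidability Proof for the Simply Typed $\nu$-Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluation alone does not tell a typechecker that append is associative or
that two maps make one. Allais, McBride and Boutillier showed that, in the
simply typed $\lambda$-calculus with unit, products and lists, the monoid,
functor and fusion laws for append, map and fold can be added to
$\beta\eta$-equality without losing decidability: a computable function sends
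each term to a standard form to which it reduces, and sends convertible terms
to the same form. Their proof uses a Kripke model and three logical relations.

We prove the same theorem, in ordinary extensional mathematics, with a model
made of plain sets and one logical relation. Lists denote words in a free
monoid, the new laws hold as equalities of elementary algebra, and no
weakening operation is needed.
\end{abstract}

\section{Introduction}

A typechecker that compares terms by running them comes to a halt whenever a
list operation meets a variable. It cannot identify $\xs\app\nil$ with $\xs$,
although it identifies every closed instance of the two. Allais, McBride and
Boutillier~\cite{AMB} proposed a remedy and tested it on a simply typed
calculus with three groups of rules.

The first group (Table~\ref{tab:compute}) runs programs. The second
(Table~\ref{tab:eta}) expands terms of function, product and unit type. The
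third (Table~\ref{tab:nu}) is their addition: the \emph{$\nu$-rules}, which
rearrange operations that are waiting on an unknown list. In the tables,
$\id$ is $\lambda x.x$ and $f\cdot g$ is $\lambda x.f\,(g\,x)$ with $x$ fresh.

\begin{table}[ht]
\[
\begin{array}{rcl@{\qquad}rcl}
(\lambda x.t)\,u &\red& t[u/x] & \pi_i(t_1,t_2) &\red& t_i\\
\nil\app u &\red& u & (h::r)\app u &\red& h::(r\app u)\\
\map(f,\nil) &\red& \nil & \map(f,h::r) &\red& f\,h::\map(f,r)\\
\fold(c,z,\nil) &\red& z & \fold(c,z,h::r) &\red& c\;h\;\fold(c,z,r)
\end{array}
\]
\caption{Computation ($\beta\delta\iota$)}\label{tab:compute}
\end{table}

\begin{table}[ht]
\[
\begin{array}{rcl@{\qquad}l}
t &\red& \lambda x.\,t\,x & t:\sigma\to\tau,\ x\text{ not free in }t\\
t &\red& (\pi_1t,\pi_2t) & t:\sigma\times\tau\\
t &\red& () & t:1
\end{array}
\]
\caption{Expansion ($\eta$)}\label{tab:eta}
\end{table}

\begin{table}[ht]
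\[
\begin{array}{l@{\qquad}rcl}
(\nu_1) & \xs &\red& \xs\app\nil\\
(\nu_2) & (\xs\app\ys)\app\zs &\red& \xs\app(\ys\app\zs)\\
(\nu_3) & \xs &\red& \map(\id,\xs)\\
(\nu_4) & \map(f,\map(g,\xs)) &\red& \map(f\cdot g,\xs)\\
(\nu_5) & \map(f,\xs\app\ys) &\red& \map(f,\xs)\app\map(f,\ys)\\
(\nu_6) & \fold(c,z,\map(f,\xs)) &\red& \fold(c\cdot f,z,\xs)\\
(\nu_7) & \fold(c,z,\xs\app\ys) &\red& \fold(c,\fold(c,z,\ys),\xs)
\end{array}
\]
\caption{Rearrangement ($\nu$), oriented as in~\cite{AMB}}\label{tab:nu}
\end{table}

Write $\reds$ for reduction by these rules and $\equiv$ for the equality they
generate. These relations and the standard forms are defined precisely below.

\begin{main}[Allais, McBride and Boutillier]
There is a computable function sending each term $\Gamma\vdash t:\sigma$ of
this calculus to a standard form $\Gamma\vdash\norm_\Gamma\,t:\sigma$ such
that, for all $\Gamma\vdash t,u:\sigma$,
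\begin{itemize}
\item \emph{(soundness)} $t\reds\norm_\Gamma\,t$;
\item \emph{(completeness)} if $t\equiv u$ then
      $\norm_\Gamma\,t=\norm_\Gamma\,u$.
\end{itemize}
Consequently $\equiv$ is decidable.
\end{main}

The expensive half of the original proof is completeness. Its semantic values
live in contexts and must be weakened, and its semantic functions need not
commute with weakening. The model therefore validates the rules only up to a
logical relation, and only on values satisfying a second, mutually defined
condition called uniformity.

Two choices let us do without this apparatus. First, we interpret lists by a
functor from sets to monoids, and a fold as a map followed by a monoid
homomorphism. All thirteen list rules are then equalities, \emph{whatever} the
homomorphism does to an unknown list. Second, the context is an argument
supplied to a standard form when it is read back, so that neither the model
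nor the soundness relation is indexed by contexts. This is safe because
reduction never creates a free variable. The proof assumes no normalization
or confluence theorem and no result of~\cite{AMB}.

\paragraph{Contents}
Sections~\ref{sec:setting} and~\ref{sec:machinery} fix the calculus and the
treatment of fresh names. Section~\ref{sec:procedure} recalls the earlier work
we draw on and defines $\norm$. Section~\ref{sec:correct} completes the proof
of the Main Theorem. Section~\ref{sec:further} is a supplement showing that
standard forms are unique, so that our function is the one computed
in~\cite{AMB}.

\section{The Setting}\label{sec:setting}

\paragraph{Types}
With $\alpha$ ranging over finitely many base types,
\[
\rho,\sigma,\tau ::= \alpha \mid 1 \mid \sigma\times\tau \mid \sigma\to\tau
\mid \List\sigma .
\]

\paragraph{Terms}
Each type $\sigma$ has its own infinite, effectively enumerated set
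$\Var_\sigma$ of variables. Terms are
\[
x \mid \lambda x.t \mid t\,u \mid () \mid (t,u) \mid \pi_it \mid \nil
\mid h::t \mid t\app u \mid \map(f,t) \mid \fold(c,z,t),
\]
with the usual typing rules. In particular, for $t:\List\sigma$ we have
$\map(f,t):\List\tau$ if $f:\sigma\to\tau$, and $\fold(c,z,t):\tau$ if
$c:\sigma\to\tau\to\tau$ and $z:\tau$. All terms are well typed and taken up
to renaming of bound variables; type annotations are left implicit. A
\emph{context} $\Gamma$ is a finite set of variables, and
$\Gamma\vdash t:\sigma$ means that $t:\sigma$ and $\FV(t)\subseteq\Gamma$.
A term is \emph{stuck} if it is a stack of eliminators on a variable:
\[
m ::= x \mid m\,u \mid \pi_im \mid m\app u \mid \map(f,m) \mid \fold(c,z,m).
\]

\paragraph{Reduction and equality}
A step $s\red t$ applies one rule of
Tables~\ref{tab:compute}--\ref{tab:nu} at any position, also under a
$\lambda$, where in a $\nu$-rule $\xs$ must be a stuck list. Its reflexive
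transitive closure is $\reds$. The equality $\equiv$ is the least congruence
containing all well-typed instances of the rules, with \emph{no} restriction
on $\xs$. Inspection of the rules gives
\begin{equation}\label{eq:fv}
s\reds t \quad\Longrightarrow\quad \FV(t)\subseteq\FV(s).
\end{equation}

\begin{remark}
One may read the $\nu$-rules with or without the restriction to stuck lists,
and one may or may not confine the intermediate terms of a conversion to a
given context. We prove soundness for the narrowest reading and completeness
for the widest, so the theorem holds for all of them.
\end{remark}

\section{Machinery for Standard Forms}\label{sec:machinery}

The \emph{neutral forms} $n$ and \emph{standard forms} $v$ are those
of~\cite{AMB}:
\begin{align*}
n &::= x \mid n\,v \mid \pi_in \mid \fold(v_1,v_2,n)\\
v &::= n\ \text{(of base type)} \mid \lambda x.v \mid () \mid (v_1,v_2)
       \mid \nil \mid v_1::v_2 \mid \map(v_1,n)\app v_2 .
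\end{align*}
To build one we need fresh variables. We postpone their choice until we are
told which names to avoid.

\begin{definition}[Families]
A \emph{family} of type $\sigma$ is an arbitrary function from contexts to
terms of type $\sigma$, with no condition on scope or coherence. Let
$\Ne_\sigma$ and $\Nf_\sigma$ be the sets of families all of whose values are
neutral forms and standard forms respectively.

A variable also stands for the corresponding constant family, and every term
former other than $\lambda$ acts on families pointwise; for instance
$(T::U)(\Gamma)=T(\Gamma)::U(\Gamma)$. Given a family $T_x$ of type $\tau$ for
each $x\in\Var_\sigma$, define a family of type $\sigma\to\tau$ by
\[
(\Lambda x.T_x)(\Gamma)=\lambda y.\,T_y(\Gamma\cup\{y\}),
\qquad y\text{ the first variable of $\Var_\sigma$ outside }\Gamma .
\]
We say that a term $t$ \emph{yields} $T$, and write $t\yields T$, if
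\[
t\reds T(\Gamma)\quad\text{for every context }\Gamma\supseteq\FV(t).
\]
\end{definition}

The next lemma contains all that the Main Theorem needs to know about the
choice of names.

\begin{lemma}\label{lem:families}\leavevmode
\begin{enumerate}
\item If $s\reds t$ and $t\yields T$, then $s\yields T$.
\item $x\yields x$. If $K$ is a term former other than $\lambda$ and
      $t_i\yields T_i$ for all $i$, then
      $K(t_1,\dots,t_j)\yields K(T_1,\dots,T_j)$.
\item If $f:\sigma\to\tau$ and $f\,x\yields T_x$ for every $x\in\Var_\sigma$,
      then $f\yields\Lambda x.T_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A context containing $\FV(s)$ contains $\FV(t)$, by~\eqref{eq:fv}.
(2) The first claim is reflexivity. A context containing the free variables
of $K(t_1,\dots,t_j)$ contains those of each $t_i$, so we can reduce the
arguments in turn.
(3) Let $\Gamma\supseteq\FV(f)$ and let $y\notin\Gamma$ be the variable chosen
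by $\Lambda$. Then $y\notin\FV(f)$ and $\FV(f\,y)\subseteq\Gamma\cup\{y\}$, so
$f\red\lambda y.\,f\,y\reds\lambda y.\,T_y(\Gamma\cup\{y\})$.
\end{proof}

\section{Construction of the Procedure}\label{sec:procedure}

\paragraph{Normalization by evaluation}
Like~\cite{AMB}, we interpret a term in a model and read a standard form back
from its value. This method, and the use of term families to supply fresh
names, are due to Berger and Schwichtenberg~\cite{BS}. With Eberl they
extended it to rewrite rules~\cite{BES}. Abel~\cite{Abel} describes a variant
with families indexed by contexts.

Berger~\cite{Berger} extracted the algorithm from Tait's computability
argument~\cite{Tait}. Our relation $\yields$ is adapted from the predicates in
the later account by Berger, Berghofer, Letouzey and
Schwichtenberg~\cite{BBLS}, which demand a normal form for every bound on the
free variables. On the pure $\lambda$-calculus our soundness proof is
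essentially that argument.

Deciding monoid laws by evaluation in a monoid is also well established: see
Beylin and Dybjer~\cite{BD}, and Corbyn et al.~\cite{Frex} for an algebraic
structure on a primitive type of a higher-order language. Writing a fold as a
map into the monoid of endofunctions is functional programming folklore. Our
stuck letters come from the ``mapp'' constructor of~\cite{AMB}, with its tail
detached and its Kripke function replaced by a plain function on variables.
The stuck case of $\run$ follows their semantic fold. What we contribute is
the combination of these ideas into a model where the $\nu$-rules hold
exactly, and the resulting proof.

\begin{definition}[Words]
Let $A$ be a set. A \emph{letter} over $A$ is either
\begin{itemize}
\item an \emph{element letter} $\letter{a}$, where $a\in A$, or
\item a \emph{stuck letter} $\letter{g,N}$, where $g:\Var_\rho\to A$ and
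      $N\in\Ne_{\List\rho}$ for some type $\rho$.
\end{itemize}
Let $LA$ be the free monoid on these letters, with empty word $\varepsilon$.
For $F:A\to B$, let $LF:LA\to LB$ be the homomorphism given by
\[
\letter{a}\mapsto\letter{F(a)},\qquad
\letter{g,N}\mapsto\letter{F\circ g,N}.
\]
Then $L$ preserves identities and composition, as one sees on letters. It is
thus a functor from sets to monoids.
\end{definition}

Think of $\letter{g,N}$ as the unknown list $N$ with each element $x$ replaced
by $g(x)$. Since $g$ takes variables as arguments, the following recursion
never has to consult the model at the unrelated type $\rho$.

\begin{definition}[Model]
The set $\M_\sigma$ is defined by recursion on $\sigma$:
\[
\M_\alpha=\Ne_\alpha,\qquad \M_1=\{*\},\qquad
\M_{\sigma\times\tau}=\M_\sigma\times\M_\tau,\qquad
\M_{\List\sigma}=L\M_\sigma,
\]
and $\M_{\sigma\to\tau}$ is the set of all functions from $\M_\sigma$ to
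$\M_\tau$.
\end{definition}

\begin{definition}[Reification and reflection]
The maps $\reify_\sigma:\M_\sigma\to\Nf_\sigma$ and
$\reflect_\sigma:\Ne_\sigma\to\M_\sigma$ are defined together by recursion on
$\sigma$, with an inner recursion on words. We usually omit the subscripts.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\alpha & \reify N=N & \reflect N=N\\[2pt]
1 & \reify{*}=() & \reflect N=*\\[2pt]
\sigma\times\tau & \reify(a,b)=(\reify a,\reify b)
  & \reflect N=(\reflect(\pi_1N),\reflect(\pi_2N))\\[2pt]
\sigma\to\tau & \reify F=\Lambda x.\,\reify(F(\reflect x))
  & \reflect N=\bigl(a\mapsto\reflect(N\;\reify a)\bigr)\\[2pt]
\List\sigma & \reify\varepsilon=\nil
  & \reflect N=\letter{x\mapsto\reflect_\sigma x,\;N}\\
 & \reify(\letter{a}\,w)=\reify a::\reify w\\
 & \reify(\letter{g,N}\,w)=\map(\Lambda x.\,\reify(g(x)),\,N)\app\reify w
\end{array}
\]
\end{definition}

\begin{definition}[Running a word]
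The set $\M_{\tau\to\tau}$ is a monoid under composition. Let
$\run:L\M_{\tau\to\tau}\to\M_{\tau\to\tau}$ be the homomorphism given on
letters by
\[
\run\letter{E}=E,\qquad
\run\letter{g,N}=\Bigl(b\mapsto
  \reflect_\tau\,\fold\bigl(\Lambda x.\,\reify_{\tau\to\tau}(g(x)),\;
  \reify_\tau b,\;N\bigr)\Bigr).
\]
So $\run(\varepsilon)$ is the identity and $\run(ww')=\run(w)\circ\run(w')$.
\end{definition}

\begin{definition}[Evaluation]
An \emph{environment} $R$ sends every variable of every type $\sigma$ to an
element of $\M_\sigma$. For $t:\sigma$, define $\sem{t}_R\in\M_\sigma$ by
\[
\sem{x}_R=R(x),\qquad
\sem{\lambda x.t}_R=\bigl(a\mapsto\sem{t}_{R,\,x\mapsto a}\bigr),
\]
and, with the same $R$ throughout,
\[
\begin{array}{l@{\qquad\quad}l}
\sem{t\,u}=\sem{t}(\sem{u}) & \sem{\nil}=\varepsilon\\[2pt]
\sem{()}=* & \sem{h::t}=\letter{\sem{h}}\,\sem{t}\\[2pt]
\sem{(t,u)}=(\sem{t},\sem{u})
  & \sem{t\app u}=\sem{t}\,\sem{u}\quad\text{(concatenation)}\\[2pt]
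\sem{\pi_it}=\pi_i\sem{t} & \sem{\map(f,t)}=L\sem{f}\,(\sem{t})\\[2pt]
 & \sem{\fold(c,z,t)}=\run\bigl(L\sem{c}\,(\sem{t})\bigr)(\sem{z}).
\end{array}
\]
In the last clause $\sem{c}$ is a function $\M_\sigma\to\M_{\tau\to\tau}$, so
$L\sem{c}\,(\sem{t})$ is a word that can be run.
\end{definition}

This is the ordinary set-theoretic interpretation of a typed
$\lambda$-calculus with some extra operations. As always, $\sem{t}_R$ depends
neither on the names of bound variables nor on the values of $R$ outside
$\FV(t)$.

\begin{definition}[Normalization]
Let $R_0(x)=\reflect x$. For $\Gamma\vdash t:\sigma$, put
\[
\norm_\Gamma\,t=\bigl(\reify_\sigma\sem{t}_{R_0}\bigr)(\Gamma).
\]
\end{definition}

The result is a standard form of type $\sigma$, because $\reify_\sigma$ lands
in $\Nf_\sigma$. Every definition above is explicit or a structural recursion
on types, words or terms, and none compares functions. Together they form a
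total functional program, so $\norm$ is computable.

\begin{example}
Let $\xs$ be a variable of type $\List(\alpha\times\alpha')$ and
$\swap=\lambda p.(\pi_2p,\pi_1p)$. In $R_0$, the value of $\xs$ is the
one-letter word $\letter{p\mapsto(\pi_1p,\pi_2p),\,\xs}$. Swapping twice is
the identity on semantic pairs, so $\map(\swap,\map(\swap,\xs))$ has the very
same value. Both terms normalize to
$\map(\lambda p.(\pi_1p,\pi_2p),\xs)\app\nil$.
\end{example}

\section{Correctness}\label{sec:correct}

Soundness uses one logical relation. Completeness is a direct calculation and
does not depend on soundness.

\subsection{Soundness}

\begin{definition}[Logical relation]
We define $t\Vdash a$, for $t:\sigma$ and $a\in\M_\sigma$, by recursion on
$\sigma$, with an inner recursion on words.
\[
\begin{array}{l@{\qquad}l@{\quad}l}
\alpha & t\Vdash N & \text{iff } t\yields N\\[2pt]
1 & t\Vdash * & \text{always}\\[2pt]
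\sigma\times\tau & t\Vdash(a,b)
  & \text{iff $\pi_1t\Vdash a$ and $\pi_2t\Vdash b$}\\[2pt]
\sigma\to\tau & t\Vdash F
  & \text{iff $t\,u\Vdash F(a)$ whenever $u\Vdash a$}\\[2pt]
\List\sigma & t\Vdash\varepsilon & \text{iff } t\reds\nil\\[2pt]
 & t\Vdash\letter{a}\,w
  & \text{iff $t\reds h::r$ for some $h\Vdash a$ and $r\Vdash w$}\\[2pt]
 & t\Vdash\letter{g,N}\,w
  & \text{iff $t\reds\map(k,m)\app r$ for some $r\Vdash w$, some stuck
          $m\yields N$,}\\
 & & \text{\phantom{iff }and some $k$ with $k\,x\Vdash g(x)$ for all $x$ in
          the domain of $g$.}
\end{array}
\]
\end{definition}

\begin{lemma}\label{lem:back}
If $s\reds t$ and $t\Vdash a$, then $s\Vdash a$.
\end{lemma}

\begin{proof}
Induct on the type. At base types use Lemma~\ref{lem:families}(1), at $1$
there is nothing to prove, and at list types use transitivity of $\reds$. At
product and function types, apply the induction hypothesis to
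$\pi_is\reds\pi_it$ and $s\,u\reds t\,u$.
\end{proof}

\begin{lemma}\label{lem:reify}
At every type:
\begin{enumerate}
\item[(a)] if $t\Vdash a$, then $t\yields\reify a$;
\item[(b)] if $m$ is stuck and $m\yields N$ with $N\in\Ne$, then
           $m\Vdash\reflect N$. In particular $x\Vdash\reflect x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both parts by induction on the type, using parts (1) and (2) of
Lemma~\ref{lem:families} without mention.

\emph{Base and unit types.} At a base type both parts hold by definition. At
$1$, (a) follows from $t\red()$ and (b) is trivial.

\emph{Products.} (a) If $t\Vdash(a_1,a_2)$, then $\pi_it\yields\reify a_i$ by
induction, and $t\red(\pi_1t,\pi_2t)$. (b) The term $\pi_im$ is stuck and
yields $\pi_iN$, so $\pi_im\Vdash\reflect(\pi_iN)$.

\emph{Functions.} (a) Let $t\Vdash F$. For each variable $x$ of the domain
type we have $x\Vdash\reflect x$, hence $t\,x\Vdash F(\reflect x)$, hence
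$t\,x\yields\reify(F(\reflect x))$. Lemma~\ref{lem:families}(3) gives
$t\yields\reify F$. (b) If $u\Vdash a$, then $u\yields\reify a$. So the stuck
term $m\,u$ yields $N\;\reify a$, and $m\,u\Vdash\reflect(N\;\reify a)$.

\emph{Lists.} (a) Induct on the word. It suffices to show that the reduct of
$t$ named in the definition of $\Vdash$ yields the required family. For $\nil$
this is immediate. For $h::r$ we have $h\yields\reify a$ and
$r\yields\reify w$. For $\map(k,m)\app r$ we have $m\yields N$ and
$r\yields\reify w$. Moreover $k\,x\yields\reify(g(x))$ for all $x$, by (a) at
the element type, so $k\yields\Lambda x.\,\reify(g(x))$ by
Lemma~\ref{lem:families}(3).

(b) By $\nu_3$ and $\nu_1$, $m\reds\map(\id,m)\app\nil$. Here
$\nil\Vdash\varepsilon$ and $m\yields N$. Also $\id\,x\red x$, and
$x\Vdash\reflect x$ at the element type, so $\id\,x\Vdash\reflect x$ by
Lemma~\ref{lem:back}.
\end{proof}

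\begin{lemma}\label{lem:lists}
Suppose $t\Vdash w$ at type $\List\sigma$.
\begin{enumerate}
\item If $u\Vdash w'$, then $t\app u\Vdash ww'$.
\item If $f\Vdash F$, then $\map(f,t)\Vdash LF(w)$.
\item If $c\Vdash C$ and $z\Vdash Z$, then
      $\fold(c,z,t)\Vdash\run(LC(w))(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We run the three inductions on $w$ side by side. By Lemma~\ref{lem:back} we
may replace $t$ by the reduct named in the definition of $t\Vdash w$, and
then reduce further.

If $w=\varepsilon$, then $t=\nil$. The three terms reduce to $u$, $\nil$ and
$z$, which are related to $w'$, $\varepsilon$ and $Z$.

Otherwise $w$ is a letter followed by a word $w_0$, and $t$ has a tail
$r\Vdash w_0$. With $b=\run(LC(w_0))(Z)$, the induction hypotheses are
\[
r\app u\Vdash w_0w',\qquad \map(f,r)\Vdash LF(w_0),\qquad
\fold(c,z,r)\Vdash b .
\]

\emph{Element letter $\letter{a}$.} Here $t=h::r$ with $h\Vdash a$. The three
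terms reduce to $h::(r\app u)$, to $f\,h::\map(f,r)$ and to
$c\;h\;\fold(c,z,r)$. By the definition of $\Vdash$ these are related to
$\letter{a}\,w_0w'$, to $\letter{F(a)}\,LF(w_0)$ and to $C(a)(b)$, as required.

\emph{Stuck letter $\letter{g,N}$.} Here $t=\map(k,m)\app r$, where $m$ is
stuck, $m\yields N$, and $k\,x\Vdash g(x)$ for all $x$. We have
\begin{align*}
t\app u &\reds \map(k,m)\app(r\app u) && (\nu_2)\\
\map(f,t) &\reds \map(f\cdot k,m)\app\map(f,r) && (\nu_5,\nu_4)\\
\fold(c,z,t) &\reds \fold(c\cdot k,\fold(c,z,r),m) && (\nu_7,\nu_6).
\end{align*}
The first reduct is related to $\letter{g,N}\,w_0w'$ by definition. Since
$(f\cdot k)\,x\red f\,(k\,x)\Vdash F(g(x))$ for all $x$, the second is related
to $\letter{F\circ g,N}\,LF(w_0)$.

In the same way $(c\cdot k)\,x\Vdash C(g(x))$ for all $x$. By
Lemmas~\ref{lem:reify}(a) and~\ref{lem:families}, the third reduct therefore
yields
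\[
N'=\fold\bigl(\Lambda x.\,\reify(C(g(x))),\;\reify b,\;N\bigr).
\]
This reduct is stuck, so by Lemma~\ref{lem:reify}(b) it is related to
$\reflect N'=\run\letter{C\circ g,N}(b)=\run(LC(w))(Z)$.
\end{proof}

\begin{theorem}\label{thm:fundamental}
Let $\theta$ be a type-preserving simultaneous substitution and $R$ an
environment with $\theta(x)\Vdash R(x)$ for all $x$. Then
$t[\theta]\Vdash\sem{t}_R$ for every term $t$.
\end{theorem}

\begin{proof}
Induct on $t$. Variables are covered by the hypothesis. Application,
projections, $()$, $\nil$ and $::$ follow from the definition of $\Vdash$.
Append, map and fold are Lemma~\ref{lem:lists}. For a pair, apply
Lemma~\ref{lem:back} to $\pi_i(t_1[\theta],t_2[\theta])\red t_i[\theta]$. For
$\lambda x.s$, let $u\Vdash a$. By the induction hypothesis,
\[
(\lambda x.s)[\theta]\;u\;\red\;s[\theta,x\mapsto u]
\;\Vdash\;\sem{s}_{R,\,x\mapsto a},
\]
and Lemma~\ref{lem:back} applies again.
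\end{proof}

\begin{corollary}[Soundness]\label{cor:sound}
If $\Gamma\vdash t:\sigma$, then $t\reds\norm_\Gamma\,t$ and
$\Gamma\vdash\norm_\Gamma\,t:\sigma$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:reify}(b) gives $x\Vdash R_0(x)$ for all $x$. Taking $\theta$ to
be the identity, we get $t\Vdash\sem{t}_{R_0}$, and so
$t\yields\reify\sem{t}_{R_0}$ by Lemma~\ref{lem:reify}(a). Instantiate this at
$\Gamma$. The claim about scope follows from~\eqref{eq:fv}.
\end{proof}

\subsection{Completeness}

\begin{lemma}\label{lem:subst}
$\sem{t[u/x]}_R=\sem{t}_{R,\,x\mapsto\sem{u}_R}$.
\end{lemma}

\begin{proof}
Induct on the size of $t$. Variables are immediate. For $\lambda y.s$, with
$y\neq x$ and $y\notin\FV(u)$, both sides send $a$ to
$\sem{s}_{R,\,x\mapsto\sem{u}_R,\,y\mapsto a}$. Every other former is
interpreted by a fixed function of the values of its arguments.
\end{proof}

\begin{theorem}\label{thm:model}
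If $t\equiv u$, then $\sem{t}_R=\sem{u}_R$ for every environment $R$.
\end{theorem}

\begin{proof}
Having equal values in all environments is a congruence, so it suffices to
check the rules. The $\beta$-rule for functions is Lemma~\ref{lem:subst}. The
projection and $\eta$-rules hold because function, product and unit types
denote function spaces, cartesian products and a singleton. The list rules
fall into three groups.

\emph{Append.} Its two computation rules, $\nu_1$ and $\nu_2$ are instances of
the unit and associativity laws of a monoid.

\emph{Map.} Its two computation rules and $\nu_5$ hold because $LF$ is a
homomorphism sending $\letter{a}$ to $\letter{F(a)}$. Rules $\nu_3$ and $\nu_4$
hold because $L$ is a functor.

\emph{Fold.} Let $C=\sem{c}_R$ and $Z=\sem{z}_R$. The composite
$H=\run\circ LC$ is a homomorphism sending $\letter{a}$ to $C(a)$. Hence
\[
H(\varepsilon)(Z)=Z,\qquad
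H(\letter{a}\,w)(Z)=C(a)\bigl(H(w)(Z)\bigr),\qquad
H(ww')(Z)=H(w)\bigl(H(w')(Z)\bigr).
\]
These are the two computation rules and $\nu_7$. Finally, $\nu_6$ follows
from $\run\circ LC\circ LF=\run\circ L(C\circ F)$.
\end{proof}

\begin{corollary}[Completeness]\label{cor:complete}
If $\Gamma\vdash t,u:\sigma$ and $t\equiv u$, then
$\norm_\Gamma\,t=\norm_\Gamma\,u$.
\end{corollary}

\begin{proof}
Apply the function $a\mapsto(\reify a)(\Gamma)$ to
$\sem{t}_{R_0}=\sem{u}_{R_0}$.
\end{proof}

\begin{corollary}[Decidability]
For $\Gamma\vdash t,u:\sigma$, we have $t\equiv u$ if and only if
$\norm_\Gamma\,t=\norm_\Gamma\,u$. Hence $\equiv$ is decidable.
\end{corollary}

\begin{proof}
One direction is Corollary~\ref{cor:complete}. For the other,
Corollary~\ref{cor:sound} makes the common standard form a reduct of both $t$
and $u$. The two standard forms can be computed and then compared up to the
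names of bound variables.
\end{proof}

This proves the Main Theorem.

\section{Further Consequences}\label{sec:further}

One more induction shows that $\norm$ is independent of the choices made in
defining it.

\begin{proposition}\label{prop:stable}
If $\Gamma\vdash v:\sigma$ is a standard form, then $\norm_\Gamma\,v=v$.
\end{proposition}

\begin{proof}
Evaluate in $R_0$ throughout. Say that $T$ \emph{spells} $t$ if $T(\Gamma)=t$
for all $\Gamma\supseteq\FV(t)$. The pointwise term formers preserve this
relation. We show by induction on size that
\begin{enumerate}
\item[(i)] for a neutral form $n$, $\sem{n}=\reflect N$ for some $N\in\Ne$
           spelling $n$;
\item[(ii)] for a standard form $v$, $\reify\sem{v}$ spells $v$.
\end{enumerate}
For a variable $x$ take $N=x$. If $\sem{n}=\reflect N$, then
$\sem{n\,v}=\reflect(N\;\reify\sem{v})$ at a function type and
$\sem{\pi_in}=\reflect(\pi_iN)$ at a product type. At a list type,
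$LF(\sem{n})=\letter{x\mapsto F(\reflect x),\,N}$. Since
$\Lambda x.\,\reify(F(\reflect x))=\reify F$, this gives
\begin{align*}
\sem{\fold(v_1,v_2,n)}
  &=\reflect\,\fold(\reify\sem{v_1},\reify\sem{v_2},N),\\
\reify\sem{\map(v_1,n)\app v_2}
  &=\map(\reify\sem{v_1},N)\app\reify\sem{v_2}.
\end{align*}
That settles (i) and the last case of (ii). For a neutral form of base type,
(ii) follows from (i). The operation $\reify\sem{-}$ commutes with $()$,
pairing, $\nil$ and $::$. Finally, let $v$ be an abstraction and
$\Gamma\supseteq\FV(v)$. Write $v=\lambda y.v'$, where $y$ is the variable that
$\Lambda$ chooses at $\Gamma$. As $(R_0,y\mapsto\reflect y)=R_0$, we get
$(\reify\sem{v})(\Gamma)=\lambda y.\,(\reify\sem{v'})(\Gamma\cup\{y\})
=\lambda y.v'$.
\end{proof}

\begin{corollary}
Every term is convertible to exactly one standard form.
\end{corollary}

\begin{proof}
Existence is soundness. If $v\equiv v'$ are standard and $\Gamma$ contains
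their free variables, then $v=\norm_\Gamma\,v=\norm_\Gamma\,v'=v'$.
\end{proof}

So any procedure that returns a standard form convertible to its input
computes $\norm$, and is thereby complete. The procedure of~\cite{AMB} is of
this kind. So is a breadth-first search for a standard form among the reducts
of the input, which halts by soundness. This gives a second proof that $\norm$
is computable, one that involves no higher-order program.

\section{Discussion}

The proof in~\cite{AMB} is the only earlier one we know for this set of rules.
Laurent, Lennon-Bertrand and Maillard~\cite{LLM} have since established
definitional functor laws for lists in dependent type theory, without the
append and fold laws considered here.

Following C.~Coquand~\cite{Coquand}, the original argument defines semantic
equality and uniformity by mutual recursion. It proves six statements relating
them to reification, reflection, weakening and evaluation, and then checks the
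$\nu$-rules by separate inductions on uniform values. Here
Lemma~\ref{lem:subst} and Theorem~\ref{thm:model} replace all of that, and
neither looks at the definition of $\reify$, of $\reflect$, or of $\run$ on a
stuck letter. Soundness keeps the shape of Tait's argument but loses its
quantifiers over future contexts and its weakening lemmas. The cost is
Lemma~\ref{lem:families}.

Our proof has not been mechanized. Unlike the Agda development of~\cite{AMB},
it treats pointwise equal functions as equal, so a direct transcription into
intensional type theory would assume function extensionality in the proofs,
though not in the algorithm. That assumption alone would not remove uniformity
from the original argument. In the Kripke model,
$(\lambda y.\lambda x.y)(f\,z)$ applies $f$ and then weakens, whereas its reduct
$\lambda x.f\,z$ weakens and then applies $f$, and for an arbitrary value of $f$
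the results can differ. Presheaf models~\cite{AHS,Fiore} build the required
commutation into the function space, after which every semantic operation must
be shown natural. Proofs over untyped domains~\cite{Abel,Hu} use a partial
equivalence relation together with a Kripke relation. The model above has no
weakening, so these obligations do not arise.

Like the theorem it proves, our argument is confined to simple types. We have
not investigated whether it extends to dependent types or to $\nu$-rules
supplied by the programmer.

\end{document}
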